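# A short proof of superlinear convergence of a nonmonotone quasi-Newton method for multiobjective optimization on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the superlinear convergence theorem of Li and Krishan Lal for a nonmonotone quasi-Newton method in Riemannian multiobjective optimization. We assume that the steps follow geodesics, as their hypotheses require, that the model matrices are uniformly positive definite and satisfy a Dennis–Moré condition, that the Hessians are uniformly continuous, and that one objective is bounded below. Then unit steps are eventually accepted, and the iterates converge superlinearly to a Pareto critical point. The proof rests on one Taylor estimate and needs neither Lagrange multipliers nor a preliminary global convergence theorem.

*2020 Mathematics Subject Classification.* 65K05, 90C29, 90C53.

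*Key words and phrases.* Multiobjective optimization; quasi-Newton method; nonmonotone line search; superlinear convergence; Riemannian manifolds.

## 1. Introduction

When several objectives compete, a descent method looks for a Pareto critical point, at which no direction decreases all of them to first order. The steepest descent method of Fliege and Svaiter [8] does so without prescribing weights, and it was carried over to Riemannian manifolds in [1]. Faster local convergence is obtained by the Newton method of Fliege, Graña Drummond and Svaiter [7] and by quasi-Newton methods [12, 13]. The averaged nonmonotone line search of Zhang and Hager [16] was adapted to several objectives in [10, 11]. Li and Krishan Lal [9] combined these ingredients on manifolds. Their main result, [9, Theorem 6.4], asserts that unit steps are eventually accepted and that the iterates converge superlinearly.

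The proof in [9] follows [7, 12] and has two stages. The global stage uses the continuity of the optimal value of the direction subproblem, a Lipschitz bound on the step sizes and a theorem on limit points. The local stage uses the KKT multipliers of the subproblem to form a weighted objective, expands its gradient, and estimates the optimal value from both sides.

A simplified analysis was given by Chen, Jiang, Tang and Yang [3] for the monotone Newton method with strongly convex objectives in $\mathbb R^n$. Chen and Yang [4, Theorem 3.1] use it under a Dennis–Moré condition. It also relies on multipliers. It needs to know beforehand that the iterates converge, and that no objective is larger at the limit than at an iterate, which a nonmonotone search does not directly supply.

In this paper we prove the theorem of [9] by a direct argument, which differs from these proofs in three respects. First, we test the optimality of one search direction against the next search direction. This shows in two lines that the directions contract, without multipliers. Second, we apply the same Taylor estimate to every trial step. Each late iteration then either halves the direction or achieves a fixed decrease, so the global stage disappears. Third, fewer hypotheses are needed: we use neither Lipschitz gradients nor the bound $\eta_{\max}<1$ on the averaging parameters, and the manifold may be curved. As in [9], the steps follow geodesics and the accuracy of the model matrices is assumed. We do not verify it for a particular update formula.

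Several ingredients are not new. The plan of proving that the directions contract and then summing their lengths comes from [7], as do the basic inequality for the subproblem and the test of the unit step. The treatment of the reference values is that of [11, 16], and the accuracy condition is due to Dennis and Moré [5]. Lemma 6.1(b) is a multiplier-free form of the contraction estimate in [7]. A closely related estimate for a regularized Newton method, proved with multipliers, is [15, Lemma 3.4].

Section 2 fixes the geometric notation, Section 3 treats the subproblem, and Section 4 states the algorithm. Section 5 gives a short proof of the limit point theorem of [9], and it is not used afterwards. Section 6 proves the main theorem and deduces [9, Theorem 6.4] from it.

## 2. Preliminaries from Riemannian geometry

Let $M$ be a connected finite-dimensional Riemannian manifold with distance $d$. A *retraction* is a smooth map $R:TM\to M$ whose restrictions $R_x:T_xM\to M$ satisfy $R_x(0)=x$ and $DR_x(0)=\mathrm{Id}$. For $u\in T_xM$, let $P_u$ be the parallel transport along $t\mapsto\exp_x(tu)$ from $t=0$ to $t=1$. It is a linear isometry, and $d(x,\exp_xu)\le\|u\|$.

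We use two classical facts [6, Chapters 3 and 7].

- **(G1)** (Hopf–Rinow) If $\exp_x$ is defined on all of $T_xM$ for one point $x$, then $M$ is metrically and geodesically complete, and its closed bounded subsets are compact.
- **(G2)** Every point has a neighborhood $U$ and a number $r>0$ such that $d(x,\exp_xu)=\|u\|$ whenever $x\in U$ and $\|u\|<r$.

Let $f_1,\dots,f_m:M\to\mathbb R$ be of class $C^2$. When $M$ is complete, we measure the variation of their Hessians by
$$
\omega(x,r):=\max_i\ \max_{u\in T_xM,\ \|u\|\le r}\big\|P_u^{-1}\operatorname{Hess}f_i(\exp_xu)P_u-\operatorname{Hess}f_i(x)\big\|.
$$
This quantity is nondecreasing in $r$. The norm on the right is continuous on $TM$ and vanishes at $u=0$. Hence $\omega(x,r)\to0$ as $r\to0$, uniformly for $x$ in a bounded set.

## 3. Auxiliary results

We seek Pareto critical points of $F=(f_1,\dots,f_m)$. A point $x$ is *Pareto critical* if
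$$
\max_i\langle\operatorname{grad}f_i(x),w\rangle\ge0\qquad\text{for all }w\in T_xM.
$$

Fix $x\in M$ and put $g_i=\operatorname{grad}f_i(x)$. Let $B_1,\dots,B_m$ be symmetric operators on $T_xM$ with $B_i\succeq a\,\mathrm{Id}$ for some $a>0$, and define
$$
q_i(u):=\langle g_i,u\rangle+\tfrac12\langle B_iu,u\rangle .
$$
The function $\max_iq_i$ is strongly convex. Let $v$ be its minimizer and $\tau$ its minimum value.

**Lemma 3.1.**

(i) *We have $\tau\le-\frac a2\|v\|^2$. Moreover, for all $i$ and all $t\in[0,1]$,*
$$
q_i(tv)\le t\tau,\qquad \langle g_i,v\rangle\le\tau-\tfrac a2\|v\|^2\le-a\|v\|^2 .
$$

(ii) *For every $w\in T_xM$ there is an index $i$ with $\langle g_i+B_iv,w\rangle\ge0$.*

*Proof.* (i) For $t\in[0,1]$,
$$
q_i(tv)=t\,q_i(v)-\tfrac12t(1-t)\langle B_iv,v\rangle\le t\tau-\tfrac a2t(1-t)\|v\|^2 .
$$
The maximum over $i$ of the left side is at least $\tau$. Rearranging, dividing by $1-t$ and letting $t\uparrow1$ gives $\tau\le-\frac a2\|v\|^2$. Finally, $\langle g_i,v\rangle=q_i(v)-\frac12\langle B_iv,v\rangle\le\tau-\frac a2\|v\|^2$.

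(ii) Otherwise a small move from $v$ in the direction $w$ would decrease every $q_i$. □

In particular, $x$ is Pareto critical if $v=0$.

## 4. The nonmonotone quasi-Newton algorithm

The following is the method of [9], with the rule for choosing the matrices left free.

**Algorithm 1.** Choose $\sigma,\beta\in(0,1)$, $\eta_{\max}\in[0,1]$ and $x_0\in M$. Set $Q_0=1$ and $C_i^0=f_i(x_0)$. For $k=0,1,\dots$:

- Choose symmetric positive definite operators $B_i^k$ on $T_{x_k}M$. Let $v_k$ and $\tau_k$ be the minimizer and the minimum value of Section 3 for $x=x_k$ and $B_i=B_i^k$. Stop if $v_k=0$.
- Call $t>0$ *acceptable* if
$$
f_i(R_{x_k}(tv_k))\le C_i^k+\sigma t\tau_k\qquad\text{for all }i.
$$
Let $\alpha_k$ be the largest acceptable number in $\{1,\beta,\beta^2,\dots\}$, and set $x_{k+1}=R_{x_k}(\alpha_kv_k)$.
- Choose $\eta_k\in[0,\eta_{\max}]$ and set
$$
Q_{k+1}=\eta_kQ_k+1,\qquad C_i^{k+1}=\frac{\eta_kQ_kC_i^k+f_i(x_{k+1})}{Q_{k+1}}.
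$$

If the algorithm stops, it has found a Pareto critical point. As in the convergence analysis of [9], we consider from now on an infinite run, with no stopping tolerance. Thus $v_k\ne0$ and $\tau_k<0$ for all $k$.

**Lemma 4.1.** *The step sizes exist, and $f_i(x_k)\le C_i^k\le f_i(x_0)$ for all $i$ and $k$. If some $f_i$ is bounded below along a subsequence of $\{x_k\}$, then*
$$
\sum_k\frac{\alpha_k|\tau_k|}{k+2}<\infty, \tag{4.1}
$$
*and if in addition $\eta_{\max}<1$, then $\alpha_k\tau_k\to0$.*

*Proof.* Suppose that $f_i(x_k)\le C_i^k$ for all $i$, as is true for $k=0$. Since $\langle\operatorname{grad}f_i(x_k),v_k\rangle\le\tau_k<\sigma\tau_k$, all small $t$ are acceptable. The number $C_i^{k+1}$ is a convex combination of $C_i^k$ and the smaller number $f_i(x_{k+1})$. Hence $f_i(x_{k+1})\le C_i^{k+1}$, and
$$
C_i^k-C_i^{k+1}=\frac{C_i^k-f_i(x_{k+1})}{Q_{k+1}}\ge\frac{\sigma\alpha_k|\tau_k|}{Q_{k+1}}.
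$$
If $f_i$ is bounded below along a subsequence, so is the decreasing sequence $\{C_i^k\}$, and therefore $\sum_k\alpha_k|\tau_k|/Q_{k+1}<\infty$. By induction, $Q_{k+1}\le k+2$, and $Q_{k+1}\le1/(1-\eta_{\max})$ when $\eta_{\max}<1$. □

## 5. Convergence analysis

In this section $R$ is an arbitrary retraction. The argument is the usual one for Armijo searches; compare [8].

**Theorem 5.1.** *Let $\eta_{\max}<1$. Suppose that $x_k\to\bar x$ along a subsequence on which $\|v_k\|$ and all $\|B_i^k\|$ are bounded. Then $\bar x$ is Pareto critical.*

*Proof.* All indices $k$ below belong to the subsequence and are large. Suppose that $\bar x$ is not critical. Choose a continuous vector field $W$ with $\langle\operatorname{grad}f_i(\bar x),W(\bar x)\rangle<0$ for all $i$. Testing the subproblem with a small fixed multiple of $W(x_k)$ gives $\tau_k\le-\epsilon$ for some $\epsilon>0$.

The pairs $(x_k,v_k)$ lie in a compact subset of $TM$. By uniform continuity there is $t_0\in(0,1]$, independent of $k$, such that
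$$
\frac d{dt}f_i(R_{x_k}(tv_k))\le\langle\operatorname{grad}f_i(x_k),v_k\rangle+(1-\sigma)\epsilon\le\sigma\tau_k\qquad(0\le t\le t_0).
$$
So every $t\in(0,t_0]$ is acceptable, and $\alpha_k|\tau_k|\ge\beta t_0\epsilon$. This contradicts Lemma 4.1. □

**Remark 5.2.** Theorem 5.1 contains the limit point assertion of [9, Theorem 5.3]. The standing assumptions there give $B_i^k=\operatorname{Hess}f_i(x_k)$ (see Corollary 6.3), so these operators are bounded along a convergent subsequence. The inequality $|\tau_k|\ge c\|v_k\|^2$ in that theorem bounds $v_k$, because $|\tau_k|\le\|\operatorname{grad}f_i(x_k)\|\,\|v_k\|$.

That inequality is worded as a conclusion in [9], but it is used as a hypothesis and must be read as one. Indeed, apply Newton's method to $f(x)=4\log(1+e^x)$ on $\mathbb R$. There is no critical point, so $|x_k|\to\infty$ by Theorem 5.1, and $|\tau_k|/|v_k|^2=f''(x_k)/2\to0$. In the setting of the next section the inequality follows from Lemma 3.1.

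## 6. Local superlinear convergence

Put
$$
e_k:=\max_i\frac{\|(B_i^k-\operatorname{Hess}f_i(x_k))v_k\|}{\|v_k\|}.
$$
We consider the following assumptions.

- **(A1)** $R_{x_k}=\exp_{x_k}$ on $T_{x_k}M$ for every $k$.
- **(A2)** There is $a>0$ with $B_i^k\succeq a\,\mathrm{Id}$ for all $i$ and $k$.
- **(A3)** $\sup_k\omega(x_k,r)\to0$ as $r\to0$.
- **(A4)** $e_k\to0$.

By (G1), assumption (A1) makes $M$ complete. Assumption (A3) expresses uniform continuity of the Hessians, and it is automatic if the iterates are bounded. Assumption (A4) is the Dennis–Moré condition. We write
$$
\rho_k(r):=e_k+\omega(x_k,r).
$$

**Lemma 6.1.** *Assume (A1) and (A2).*

(a) *Every $t\in(0,1]$ with $\rho_k(t\|v_k\|)\le(1-\sigma)a$ is acceptable at iteration $k$.*

(b) *If $\alpha_k=1$, then*
$$
\max_i\langle\operatorname{grad}f_i(x_{k+1}),w\rangle\ge-\rho_k(\|v_k\|)\,\|v_k\|\,\|w\|\qquad\text{for all }w\in T_{x_{k+1}}M, \tag{6.1}
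$$
*and consequently $a\|v_{k+1}\|\le\rho_k(\|v_k\|)\,\|v_k\|$.*

*Proof.* Drop the index $k$ from $v_k$, $\tau_k$, $B_i^k$ and $\rho_k$. Put $\gamma(t)=\exp_{x_k}(tv)$ and
$$
G_i(t):=P_{tv}^{-1}\operatorname{grad}f_i(\gamma(t))\in T_{x_k}M,\qquad g_i:=G_i(0).
$$
Since $\gamma'(t)=P_{tv}v$, we have
$$
(f_i\circ\gamma)'(t)=\langle G_i(t),v\rangle,\qquad G_i'(t)=P_{tv}^{-1}\operatorname{Hess}f_i(\gamma(t))P_{tv}v .
$$
Thus $\|G_i'(t)-B_iv\|\le\rho(t\|v\|)\|v\|$, and integration gives
$$
\|G_i(t)-g_i-tB_iv\|\le t\,\rho(t\|v\|)\,\|v\|. \tag{6.2}
$$

(a) Take the inner product of $G_i$ with $v$ and integrate over $[0,t]$. By (6.2) and Lemma 3.1(i),
$$
f_i(\gamma(t))-f_i(x_k)\le q_i(tv)+\tfrac12t^2(1-\sigma)a\|v\|^2\le t\tau+(1-\sigma)t|\tau|=\sigma t\tau .
$$
Since $f_i(x_k)\le C_i^k$, the step $t$ is acceptable.

(b) Lemma 3.1(ii) gives an index $i$ with $\langle g_i+B_iv,P_v^{-1}w\rangle\ge0$. By (6.2) at $t=1$,
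$$
\langle\operatorname{grad}f_i(x_{k+1}),w\rangle=\langle G_i(1),P_v^{-1}w\rangle\ge-\rho(\|v\|)\|v\|\|w\| .
$$
This is (6.1). For $w=v_{k+1}$, the left side of (6.1) is at most $-a\|v_{k+1}\|^2$ by Lemma 3.1(i). □

**Theorem 6.2.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Assume (A1)–(A4), and let some $f_i$ be bounded below on $\{x_k\}$. Then $\alpha_k=1$ for all large $k$, the sequence converges to a Pareto critical point $x^*$, and*
$$
\lim_{k\to\infty}\frac{d(x_{k+1},x^*)}{d(x_k,x^*)}=0 .
$$

*Proof.* By (A3) and (A4) there are $\delta>0$ and $k_0$ such that, for $k\ge k_0$,
$$
\rho_k(\delta)\le\tfrac12(1-\sigma)a. \tag{6.3}
$$
At any index satisfying (6.3), the direction is either short or long in the following sense:

- **(S)** $\|v_k\|\le\delta$, $\ \alpha_k=1$ and $\|v_{k+1}\|\le\frac12\|v_k\|$;
- **(L)** $\|v_k\|>\delta$ and $\alpha_k|\tau_k|\ge\frac12a\beta\delta^2$.

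Indeed, if $\|v_k\|\le\delta$, then (S) follows from Lemma 6.1. If $\|v_k\|>\delta$, Lemma 6.1(a) shows that every $t\le\delta/\|v_k\|$ is acceptable. Then $\alpha_k\|v_k\|\ge\beta\delta$, and (L) follows from $|\tau_k|\ge\frac a2\|v_k\|^2$.

By (4.1), case (L) cannot hold for all $k\ge k_0$. Once (S) holds, the next direction is short too, so (S) holds for all large $k$. Hence $\alpha_k=1$ eventually, and $\|v_k\|\to0$ geometrically. It follows that $\rho_k(\|v_k\|)\to0$, and Lemma 6.1(b) gives $\|v_{k+1}\|=o(\|v_k\|)$.

Since $d(x_k,x_{k+1})\le\|v_k\|$ and $M$ is complete, $x_k$ converges to a point $x^*$. For large $k$,
$$
d(x_{k+1},x^*)\le\sum_{j>k}\|v_j\|\le2\|v_{k+1}\|=o(\|v_k\|).
$$
By (G2), $d(x_k,x_{k+1})=\|v_k\|$ for large $k$. Therefore $d(x_k,x^*)\ge(1-o(1))\|v_k\|$, which proves the rate.

Finally, extend any $w\in T_{x^*}M$ to a continuous vector field $W$, apply (6.1) to $W(x_{k+1})$, and let $k\to\infty$. This gives $\max_i\langle\operatorname{grad}f_i(x^*),w\rangle\ge0$, so $x^*$ is Pareto critical. □

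We now check that Theorem 6.2 contains the theorem of [9]. In that paper $B_i^k=B_i(x_k)$, and tangent spaces are compared by a smooth family of linear maps $L(x,y):T_xM\to T_yM$. The hypotheses of [9, Theorem 6.4], together with the standing assumptions, include the following.

1. The $f_i$ are bounded below, and (A2) holds.
2. $\frac{D}{dt}DR_{x_k}(tz)[z]=0$ for all $k$ and all $z\in T_{x_k}M$.
3. $DR_x(u)=L(x,R_x(u))$, and this map is an isometry [9, Remark 2.6].
4. For each $\epsilon>0$ there is $\delta>0$ such that $d(x,y)<\delta$ implies, for all $i$,
$$
\|L(x,y)\operatorname{Hess}f_i(x)-\operatorname{Hess}f_i(y)L(x,y)\|\le\epsilon,\qquad
\|\operatorname{Hess}f_i(y)L(x,y)-L(x,y)B_i(x)\|\le\epsilon .
$$
These are [9, (3.4) and (3.5)].

**Corollary 6.3** ([9, Theorem 6.4]). *Under conditions 1–4, $\alpha_k=1$ for all large $k$, and $\{x_k\}$ converges superlinearly to a Pareto critical point.*

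*Proof.* Condition 2 says that $t\mapsto R_{x_k}(tz)$ is a geodesic. Its initial velocity is $z$, so (A1) holds.

By condition 3, $R_{x_k}$ is a local isometry from the Euclidean space $T_{x_k}M$ into $M$. It therefore carries constant vector fields along rays to parallel fields, that is, $L(x_k,\exp_{x_k}u)=P_u$. The first inequality in condition 4 now gives (A3).

The second inequality with $y=x$ gives $B_i(x)=\operatorname{Hess}f_i(x)$. Thus $e_k=0$, and Theorem 6.2 applies. □

Conditions 3 and 4 are restrictive: they force $M$ to be flat and the Hessians to be exact. Theorem 6.2 requires neither. The paper [9] also assumes a Dennis–Moré condition at a point $x^*$, which its proof takes to be the limit of the iterates. The next result shows that this condition can replace conditions 3 and 4, even if $x^*$ is only known to be a limit point. The proof is a capture argument of the familiar kind; compare [2].

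**Corollary 6.4.** *Assume (A1), (A2) and $\eta_{\max}<1$, and let $x^*$ be a limit point of $\{x_k\}$. Let $L_x:T_xM\to T_{x^*}M$ be linear isometries depending continuously on $x$ near $x^*$, with $L_{x^*}=\mathrm{Id}$. Suppose that, as in [9, (6.2)],*
$$
\|\operatorname{Hess}f_i(x^*)L_{x_k}v_k-L_{x_k}B_i^kv_k\|=o(\|v_k\|)\qquad\text{for all }i.
$$
*Then the conclusions of Theorem 6.2 hold with limit $x^*$.*

*Proof.* We have $e_k\le o(1)+\kappa(x_k)$, where
$$
\kappa(x):=\max_i\|L_x^{-1}\operatorname{Hess}f_i(x^*)L_x-\operatorname{Hess}f_i(x)\|\to0\quad\text{as }x\to x^* .
$$
So there is $\delta>0$ such that (6.3) holds for all large $k$ with $d(x_k,x^*)\le\delta$. Lemma 4.1 gives $\alpha_k\tau_k\to0$, which excludes (L) for large $k$. Hence (S) holds at all large $k$ with $d(x_k,x^*)\le\delta$, and at these indices $\frac a2\|v_k\|^2\le\alpha_k|\tau_k|\to0$.

Thus $D_k:=d(x_k,x^*)+2\|v_k\|$ tends to zero along a subsequence. If $k$ is large and $D_k\le\delta$, then (S) gives $D_{k+1}\le D_k$. Therefore $D_k\to0$ and $x_k\to x^*$. Now (A3) and (A4) hold, every $f_i$ is bounded on $\{x_k\}$, and Theorem 6.2 applies. □

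We end with an application that allows nonzero curvature.

**Example 6.5.** Let $M$ be complete and simply connected with nonpositive sectional curvature, and let $f_i=\frac12d(\cdot,p_i)^2$ for given points $p_1,\dots,p_m$. These functions are smooth, and $\operatorname{Hess}f_i\succeq\mathrm{Id}$ by the Hessian comparison theorem [14]. Take $R=\exp$ and $B_i^k=\operatorname{Hess}f_i(x_k)$, so that (A1), (A2) and (A4) hold. Lemma 4.1 gives $f_1(x_k)\le f_1(x_0)$, so the iterates are bounded and (A3) holds. For every starting point and all $\eta_k\in[0,1]$, Algorithm 1 therefore either stops at a Pareto critical point or converges superlinearly to one.
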